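# Learning the Optimal Matching at Single-Agent Speed in Heterogeneous Multi-Agent Bandits with Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long $M$ heterogeneous agents need to learn their optimal matching to $K$ arms when each agent can query one hint per round. For minimum gap $\Delta$, the explore-then-commit algorithms of Mirfakhar et al. (2025) take $\tilde O(M^2K/\Delta^2)$ rounds. We prove that the optimal order is $\tilde\Theta(K/\Delta^2)$, the time one agent needs to find its own best arm. Our main algorithm, `HEP`, attains this rate with $\tilde O(MK/\Delta^2)$ hints, and its decentralized version adds $\tilde O(MK)$ communication rounds. The proof rests on a new counting theorem. Suppose each matching in a family is optimal by margin $1$ for some weights under which the whole family is $\tau$-optimal. Then the family has at most $\exp(O(\tau\log^9K))$ members. Without knowing $\Delta$, the agents can still reach the optimal matching at the same rate, but committing to it takes $\tilde\Theta((K+M^2)/\Delta^2)$ rounds. Our results concern rounds and observations; the algorithms use exponential computation.

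## 1 Introduction

In the heterogeneous multi-agent multi-armed bandit problem (Bistritz and Leshem 2018; Shi et al. 2021), $M$ agents share $K$ arms. Each agent has its own reward means, and agents that pull the same arm earn nothing. The best joint action is therefore a maximum-weight matching. Mirfakhar et al. (2025) added *hints*, which let an agent observe an arm without pulling it, and asked how few hints suffice to learn this matching. Their decentralized algorithms explore for order $M^2K\log(MT)/\Delta^2$ rounds before committing, where $T$ is the horizon and $\Delta$ is the gap between the two best matchings.

A single agent needs only order $K/\Delta^2$ rounds. The extra factor $M^2$ comes from estimating every mean to accuracy $\Delta/M$. This accuracy appears necessary. Exponentially many matchings can be nearly optimal, and the best-looking one collects favorable noise from a constant fraction of the agents.

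We show that the factor $M^2$ can be replaced by logarithms. Although many matchings can be nearly optimal, few of them can be *optimal with a gap*. A learner can discard the rest without further observations.

| Algorithm | C/D | Knows $\Delta$ | Guarantee | Rounds |
|---|---|---|---|---|
| `HD-ETC`, `EBHD-ETC` (Mirfakhar et al.) | D | yes, no | commits | $\tilde O(M^2K/\Delta^2)$ |
| `HE` (Theorem 1) | C | no | commits | $\tilde O((K+M^2)/\Delta^2)$ |
| `HEP` (Theorem 3) | C | yes | commits | $\tilde O(K/\Delta^2)$ |
| `A-HEP` (Theorem 4) | C | no | settles | $\tilde O(K/\Delta^2)$ |
| `D-HEP` (Theorem 5) | D | yes | commits | $\tilde O(K/\Delta^2+MK)$ |
| Lower bound (Theorem 6) | C | yes | either | $\Omega(K/\Delta^2)$ |
| Lower bound (Theorem 7) | C | no | commits | $\tilde\Omega(M^2/\Delta^2)$ |

*Table 1: Learning times. C is centralized and D is decentralized. Tildes hide factors polylogarithmic in $K$, $1/\Delta$ and the inverse failure probability.*

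### 1.1 Contributions

Our main result is the optimal learning time $\tilde\Theta(K/\Delta^2)$ (Theorems 3 and 6). It also holds without hints, for matching semi-bandits. The upper bound follows from a purely combinatorial statement about isolated matchings (Theorem 2) and a new pruning step that exploits it.

We also determine the value of knowing the gap. The earlier bounds with and without this knowledge have the same order. The optimal commitment times differ by a factor $\tilde\Theta(M)$ when $K=O(M)$ and $\Delta=O(1/\log^2M)$ (Theorems 1 and 7). This difference is entirely a cost of stopping, since agents that need not stop can learn at the faster rate without knowing $\Delta$ (Theorem 4).

### 1.2 Related Works

**Heterogeneous multi-agent bandits.** This literature mainly bounds regret. Shi et al. (2021) obtain $\tilde O(M^2K\log T/\Delta)$ without hints. The usual conversion turns regret $R$ into a learning time of order $R/\Delta$. Even regret of order $MK/\Delta$ would thus give only $MK/\Delta^2$ rounds.

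**Combinatorial pure exploration.** This problem was introduced by S. Chen et al. (2014). The bound of L. Chen et al. (2017) contains the logarithm of the number of feasible sets, which is of order $M\log K$ here. They prove that this factor is unavoidable for general set systems. Our elimination step follows theirs.

Katz-Samuels et al. (2020) replace the union bound by a squared Gaussian width, for both fixed confidence and fixed budget. For matchings this quantity can be $\Omega(M^3/\Delta^2)$ (Section 3.2). When $K=O(M)$, `HEP` uses $\tilde O(M^2/\Delta^2)$ observations. We know of no earlier worst-case guarantee below order $M^3/\Delta^2$ in this regime. Balagopalan et al. (2026) show that fixed budget is no harder than fixed confidence, up to logarithms. Measured in rounds, the converse fails polynomially in our model.

**Techniques.** Isolating weights go back to Mulmuley, Vazirani and Vazirani (1987). Our counting proof uses ball growing, as in Seymour (1995). It also uses leave-one-out prediction (Haussler, Littlestone and Warmuth 1994) and minimax sample compression (Moran and Yehudayoff 2016). We apply these to partial functions, following Alon et al. (2021). Theorem 7 uses the moment-matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

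## 2 Hinted Heterogeneous Multi-Agent Bandits

**Basic model.** There are $M$ agents and $K>M$ arms. The rewards $X_{m,k}(t)$ are Bernoulli with means $\mu_{m,k}$, and are independent over agents, arms and rounds. A *matching* $G$ assigns distinct arms to all agents. We view it as a set of edges $e=(m,k)$ and write $U(G;\lambda)=\sum_{e\in G}\lambda_e$ for any real matrix $\lambda$. The optimal matching $G^*$ is unique, and $\Delta\in(0,1]$ satisfies
$$U(G^*;\mu)-U(G;\mu)\ge\Delta\qquad\text{for all }G\ne G^*.$$

**Feedback and hints.** In each round every agent pulls an arm and learns whether it collided. If it did not, it receives and observes its reward. It may also query one arm $k$ and observe $X_{m,k}(t)$. Hints never collide.

**Main goal.** A policy *settles* by round $t$ if the agents pull $G^*$ in every later round. It *commits* when it stops learning and fixes one matching forever. We minimize these times for a failure probability $\delta\in(0,1/2)$.

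## 3 Algorithms for the Centralized Setup

Here one decision maker sees all observations and directs all agents. We first construct a sampling rule, then analyze plain elimination as a warm-up, and finally add pruning. The algorithms are analyzed in Appendix A.

### 3.1 Preliminaries

A real matrix $\lambda$ *isolates* $G$ if $U(G;\lambda)-U(G';\lambda)\ge1$ for every matching $G'\neq G$. In particular, $\mu/\Delta$ isolates $G^*$. Put
$$H=K+4M\ln M,\qquad \Lambda=\min\{M\ln(2K),\ \ln^{10}(2K)\}.$$

**Lemma 1.** *If $\lambda$ isolates $G_0$, one can compute from $\lambda$ a positive matrix $v$ such that:*

1. *$\sum_{e\in G}v_e\le1+3\,(U(G_0;\lambda)-U(G;\lambda))$ for every matching $G$;*
2. *every row sum and column sum of $(1/v_e)$ is at most $H$;*
3. *every row sum of $(1/v_e^2)$ is $O(K+M^2)$.*

Sampling edge $e$ in proportion to $1/v_e$ therefore estimates every near-optimal matching well, without overloading any agent.

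### 3.2 Warm-up: The `HE` Algorithm

*Hinted Elimination* (`HE`) starts with the set $S$ of all matchings. In phase $i\ge1$, it sets $\varepsilon=M2^{1-i}$ and $\ell_i=\ln(4MKi^2/\delta)$. It chooses positive integers $n_e$ that minimize the largest row sum, subject to
$$\sum_{e\in G}\sqrt{\ell_i/n_e}\le\varepsilon/8\qquad\text{for all }G\in S.$$
It queries each edge $n_e$ times and removes the matchings whose new empirical utility is more than $\varepsilon/4$ below the best in $S$. It commits when one matching remains.

**Theorem 1.** *Without knowing $\Delta$, `HE` commits to $G^*$ within $\tilde O((K+M^2)/\Delta^2)$ rounds with probability at least $1-\delta$.*

**The ring instance.** The following example explains the term $M^2$. Let $J=\lfloor M/2\rfloor\ge2$ and name $2J$ of the agents $s_1,a_1,\dots,s_J,a_J$, with indices modulo $J$. Give every agent an arm bearing its name, and call this matching $I$. The edges of $I$ have mean $1/2$, except that $\mu_{s_1,s_1}=1/2+b$. Set
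$$\mu_{s_i,s_{i+1}}=\mu_{a_i,s_{i+1}}=\tfrac12,\qquad \mu_{s_i,a_i}=\tfrac12+\theta_i,$$
and let all other means be zero. Assume $0\le b\le1/8$ and $\sum_i|\theta_i|\le1/8$.

A matching with a zero-mean edge is at least $3/8$ worse than $I$. Every other matching besides $I$ shifts the agents once around the ring, with detours through some set of the $a_i$. The best such matching has utility
$$U(I;\mu)+\sum_i\max(\theta_i,0)-b.\tag{1}$$

For $\theta=0$ and $b=\Delta$, there are $2^J$ matchings with gap exactly $\Delta$. With $t$ samples per edge, choosing the detours after seeing the data gains order $J/\sqrt t$ in expectation. This exceeds $\Delta$ until $t$ is of order $M^2/\Delta^2$.

Similarly, if $(s_i,a_i)$ receives a fraction $p_i$ of all samples, the Gaussian width of Katz-Samuels et al. is at least $\sum_i(2\pi p_i)^{-1/2}/\Delta$. Its square is $\Omega(M^3/\Delta^2)$ for every allocation.

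### 3.3 The `HEP` Algorithm

Any weights that isolate one of the $2^J$ ring matchings make the matching with the opposite detours lose at least $J$. So once all of them are known to be close in value, none can be the optimum. The next definition turns this observation into a general test.

**Definition 1.** A set $S$ of matchings is *$\tau$-tight* if each $G\in S$ has a *witness*: a matrix $\lambda^G$ that isolates $G$ and satisfies $U(G;\lambda^G)-U(G';\lambda^G)\le\tau$ for all $G'\in S$.

Witnesses of different matchings may be unrelated. Isolation is required against all matchings, including those outside $S$.

**Theorem 2.** *For $\tau\ge1$, every $\tau$-tight set has at most $\exp(C\tau\ln^9(2K))$ members, where $C$ is a universal constant.*

The proof is in Appendix B. The dependence on $\tau$ is optimal for $\tau\le M$. The matchings that differ from a fixed one on at most $\tau/2$ agents form a $\tau$-tight set, with indicator matrices as witnesses, and there are at least $2^{\lfloor\tau/4\rfloor}$ of them.

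> **Algorithm 1: Hinted Eliminate-and-Prune, `HEP`$(\Delta,\delta)$**
>
> Let $S$ be the set of all matchings. For $\tau=2^{\lceil\log_2M\rceil},\dots,4,2,1$:
>
> 1. *Design.* Apply Lemma 1 to any member of $S$ and its witness, obtaining $v$. Set $\beta=128\ln(4\tau|S|/\delta)/(\tau\Delta^2)$.
> 2. *Query.* Take $n_e=\lceil\beta/v_e\rceil$ fresh hints on each edge $e$. Let $\hat\mu$ be their means.
> 3. *Eliminate.* Let $S^+$ consist of the $G\in S$ with $U(G;\hat\mu)\ge\max_{G'\in S}U(G';\hat\mu)-\tau\Delta/4$.
> 4. *Prune.* Replace $S$ by the set of $G\in S^+$ that are isolated by some $\lambda$ with $U(G;\lambda)-U(G';\lambda)\le\tau/2$ for all $G'\in S^+$.
>
> Commit to the remaining matching. If $S$ ever becomes empty, commit to an arbitrary matching.

Step 4 solves one linear feasibility problem per matching. It keeps $\ln|S|$ nearly linear in $\tau$, which cancels the $\tau$ in the denominator of $\beta$.

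**Theorem 3.** *`HEP` commits to $G^*$ with probability at least $1-\delta$. On every run it uses at most*
$$T_0=O\!\left(\frac{H\,(\Lambda+\ln(1/\delta))}{\Delta^2}\right)=\tilde O\!\left(\frac K{\Delta^2}\right)$$
*rounds and $MT_0$ hints. The same bound on rounds holds with no hints, using collision-free pulls instead.*

The faster commitment is compatible with time-independent regret, where regret is the expected total loss in utility relative to $G^*$.

**Corollary 1.** *Given $\Delta$ and a horizon $T$, repeated runs of `HEP` commit within $O(H(\Lambda+\ln T)/\Delta^2)$ rounds and incur regret $O(MH\Lambda/\Delta^2)$.*

The anytime algorithm `A-HEP` runs `HEP`$(2^{-i},\delta/(2i^2))$ for $i=1,2,\dots$, and always pulls the latest output.

**Theorem 4.** *Without knowing $\Delta$, `A-HEP` settles with probability at least $1-\delta$ by round*
$$O\!\left(H\,\big(\Lambda+\ln(1/\delta)+\ln\ln(4/\Delta)\big)/\Delta^2\right).$$

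## 4 An Algorithm for the Decentralized Setup

Now each agent sees only its own observations and collisions. In `D-HEP`, the agents first obtain distinct ranks, and the agent of rank 1 runs `HEP`. Before each query step, it sends every agent its sample counts and the length of the step. Afterwards, the agents return their numbers of successes. All messages use the collision signaling of Boursier and Perchet (2019).

**Theorem 5.** *With probability at least $1-2\delta$, `D-HEP` commits to $G^*$ using at most $MT_0$ hints and*
$$T_0+O\big(K\ln(M/\delta)+MK\ln(2M)\ln T_0\big)$$
*rounds, including initialization and communication.*

Decentralized agents thus match the centralized lower bound up to logarithms whenever $\Delta=O(1/\sqrt M)$.

## 5 Conclusion

Up to logarithms, $M$ agents can learn their optimal matching as quickly as one agent learns its best arm. Certifying that matching without a known gap can take polynomially longer.

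We have not optimized the logarithmic factors, which are large. It remains open whether polynomial computation suffices for the rate $\tilde O(K/\Delta^2)$. Theorem 7 bounds rounds, so the least total number of hints needed to commit without knowing the gap also remains open.

## Appendix A: Analysis of the Algorithms

### A.1 Proof of Lemma 1

Build a digraph on the agents and an extra node $0$. Each edge $e=(m,k)\notin G_0$ gives an arc of weight $w(e)=\lambda_{m,G_0(m)}-\lambda_{m,k}$. It runs from $m$ to the holder of $k$ in $G_0$, or to $0$ if $k$ is free. Add an arc $0\to m$ of weight zero for every $m$.

Each simple directed cycle describes a matching other than $G_0$, and its weight is that matching's loss. So every cycle has weight at least $1$. Since $K>M$, the digraph is strongly connected. Its shortest-path distances satisfy $d(x,y)+d(y,x)\ge1$ for $x\ne y$.

For an arc $e:x\to y$ and a node $z$, define the nonnegative slacks
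$$\sigma_z(e)=w(e)+d(y,z)-d(x,z),\qquad \sigma'_z(e)=w(e)+d(z,x)-d(z,y).$$
Set $v_e=1/M$ for $e\in G_0$. For other edges set
$$v_e=\frac1M+\sigma'_0(e)+\frac1{M+1}\sum_z\big(\sigma_z(e)+\sigma'_z(e)\big).$$

Given $G$, take the arcs of $G\setminus G_0$, together with $0\to m$ for each $m$ whose arm $G_0(m)$ is unused by $G$. These form a circulation of weight $U(G_0;\lambda)-U(G;\lambda)$. Each slack has the same total on this circulation as $w$. This proves part 1.

Fix an agent $m$. An edge to a free arm has $v_e\ge\sigma'_0(e)=w(e)+d(0,m)\ge1$. For arcs $e:m\to y$ and $e':m\to y'$ to distinct agents,
$$\sigma_{y'}(e)+\sigma_y(e')\ge d(y,y')+d(y',y)\ge1.$$
Hence any $i$ of these $M-1$ arcs have $\sum_e\sum_z\sigma_z(e)\ge i(i-1)/2$. The $i$-th smallest of their values $v_e$ is therefore at least
$$\frac1M+\frac{i-1}{2(M+1)}\ge\frac{i+1}{2(M+1)}.$$
The row sum of $1/v_e$ is at most $(K-M)+M+2(M+1)\ln M\le H$. Summing squares instead gives part 3.

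For an occupied arm, the same argument with $\sigma'$ bounds the column sum by $M+4M\ln M$. For a free arm the column sum is at most $M$. ∎

### A.2 Proof of Theorem 1

By Hoeffding's inequality, with probability at least $1-\delta$ we have $|\hat\mu_e-\mu_e|\le\sqrt{\ell_i/n_e}$ for all edges and phases. On this event, every utility in $S$ is estimated within $\varepsilon/8$. So $G^*$ survives, and all survivors have gap at most $\varepsilon/2$. Each phase therefore starts with all gaps in $S$ at most $\varepsilon$, and is run only if $\varepsilon\ge\Delta$.

Apply Lemma 1 to $\mu/\Delta$. Then $\sum_{e\in G}v_e\le4\varepsilon/\Delta$ on $S$, so $n_e=\lceil1024\,\ell_i/(\Delta v_e)^2\rceil$ is feasible. By part 3, phase $i$ lasts $O((K+M^2)\ell_i/\Delta^2)$ rounds. There are at most $1+\log_2(M/\Delta)$ phases. ∎

### A.3 Proof of Theorem 3

*Duration.* Initially $S$ is $M$-tight, with indicator matrices as witnesses. Step 4 always produces a $\tau/2$-tight set. So $S$ is $\tau$-tight at the start of phase $\tau$, whatever the observations are.

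By Lemma 1, the phase takes at most $\beta H+K$ rounds. Theorem 2 and the bound $|S|\le K^M$ give $\sum_\tau\ln|S|/\tau=O(\Lambda)$. Also $\sum_\tau\ln(4\tau/\delta)/\tau=O(\ln(1/\delta))$. Summing over phases gives $T_0$.

*Correctness.* Condition on the history before phase $\tau$. For $G\in S$, Lemma 1 gives $\sum_{e\in G}1/n_e\le4\tau/\beta$. Hoeffding's inequality, applied to all the independent hints on $G$, yields
$$\Pr\big(|U(G;\hat\mu)-U(G;\mu)|>\tau\Delta/8\big)\le2e^{-\beta\tau\Delta^2/128}=\frac{\delta}{2\tau|S|}.$$
With probability at least $1-\delta$, no such deviation occurs in any phase.

On this event, suppose $G^*\in S$. Then $G^*\in S^+$, and every member of $S^+$ has true gap at most $\tau\Delta/2$. The matrix $\mu/\Delta$ therefore lets $G^*$ pass Step 4. The final set contains $G^*$ and is $1/2$-tight, so it equals $\{G^*\}$.

*No hints.* The bipartite multigraph with $n_e$ copies of each edge has maximum degree at most $\beta H+K$. By König's edge-coloring theorem, it splits into at most that many partial matchings. Extend each one to a matching and pull it. ∎

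### A.4 Proofs of Corollary 1 and Theorem 4

For the corollary, run `HEP` with $\delta_i=\exp(-2^i\Lambda)$ for $i=0,1,\dots$, pulling the previous output during each run. Commit after the first run with $\delta_i\le1/T$. Run $i$ lasts $O(2^iH\Lambda/\Delta^2)$ rounds, which gives the time bound. A round costs at most $M$, so the regret is at most
$$M+O(MH\Lambda/\Delta^2)\Big(1+\sum_{i\ge1}2^i\delta_{i-1}\Big)=O(MH\Lambda/\Delta^2).$$

For Theorem 4, all runs with $2^{-i}\le\Delta$ output $G^*$, except with total probability at most $\sum_i\delta/(2i^2)<\delta$. Summing the durations in Theorem 3 through the first such run gives the claim. ∎

### A.5 Proof of Theorem 5

We use the initialization of Boursier and Perchet (2019). It consists of $t$ rounds of Musical Chairs and $2K$ further rounds. Except with probability at most $Me^{-t/K}$, it gives every agent the value of $M$ and a distinct rank in $[M]$. Take $t=\lceil K\ln(M/\delta)\rceil$.

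During communication, the agent of rank $m$ rests on arm $m$. In a prearranged slot, a sender pulls the receiver's arm to send $1$ and its own arm to send $0$. Each of the $O(\ln(2M))$ phases exchanges $O(MK)$ integers, each at most $T_0$. A last message tells each agent its arm. This simulates `HEP` exactly. ∎

## Appendix B: Structure of Tight Sets

We repeatedly partition a tight set into classes whose members differ on fewer and fewer agents. Each matching's witness orders most of the relevant agents, and a coarse version of this order has a short description. Two matchings traverse their symmetric difference in opposite directions. If they share the description, they cannot move cheaply between different parts of the order.

### B.1 Preliminaries

Let $S$ be $\tau$-tight, and fix its witnesses. For $G,G'\in S$, each component of $G\triangle G'$ is a cycle or a path between two arms. Switching $G$ along one component gives a matching, which loses at least $1$ under $\lambda^G$. These losses add, so there are at most $\tau$ components.

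The sets of arms used by $G$ and $G'$ thus differ in at most $2\tau$ elements. At the cost of a factor $(K+1)^{2\tau}$, we may assume that all members use the same arms. They are then perfect matchings on a set $V$ of $2M$ vertices. We may also assume $M\ge2$. Put
$$L=\lceil\log_2(2M)\rceil,\quad\eta=\frac1{8L},\quad\omega=90L,\quad\Gamma=300\,\omega L^3,\quad N=\lceil3\Gamma\tau\rceil=O(\tau L^4).$$

**Distances.** Duality for the assignment problem gives reduced costs $c_G\ge0$ that vanish on $G$ and satisfy
$$c_G(G')=\Gamma\big(U(G;\lambda^G)-U(G';\lambda^G)\big)$$
for every perfect matching $G'$ of $V$. Form a digraph with an arc $m\to k$ of length $c_G(m,k)$ for every edge, and an arc $k\to m$ of length zero for each $(m,k)\in G$. Let $d_G$ be its shortest-path distance.

A closed walk through two distinct agents contains an alternating cycle. Isolation therefore gives
$$d_G(m,m')+d_G(m',m)\ge\Gamma\qquad(m\ne m').\tag{2}$$
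Call $g:V\to[0,8\omega]$ a *$G$-potential* if $g(y)\le g(x)+d_G(x,y)$ for all $x,y$. Such a function takes equal values at the two ends of each edge of $G$.

**Strands.** Give $e\in G\triangle G'$ the length $c_G(e)+c_{G'}(e)$. A *strand* of $(G,G')$ is a path in $G\triangle G'$ of length at most $1$, possibly a single vertex. We use three facts.

- **(S1)** Deleting at most $N$ edges splits $G\triangle G'$ into at most $N$ strands. There are at most $\tau$ cycles, of total length at most $2\Gamma\tau$. Open each cycle, then greedily delete every edge that would make the current piece longer than $1$. We fix one such splitting for each pair.
- **(S2)** The ends of a strand can be named $x,y$ so that $d_G(x,y)\le1$ and $d_{G'}(y,x)\le1$. This is because the two digraphs orient $G\triangle G'$ in opposite directions.
- **(S3)** A $G$-potential has total variation at most $9\omega$ along a strand of $(G,G')$. In the direction given by $G$, its increases total at most $1$, so its decreases total at most $8\omega+1$.

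**Frames.** A *class* is a subset of $S$. Its *diameter* is the largest number of agents on which two of its members differ. Two vertices are *linked* in a class if they lie on a common strand of some pair of its members. *Link distance* is distance in the resulting graph. It can only increase on passing to a subclass.

**Definition 2.** An *$(r,h,b)$-frame* for a class is a collection of sets of agents, called *regions*, with the following properties. Distinct regions are at link distance greater than $2r$. Any two members of the class differ on at most $h$ agents in each region, and on at most $b$ agents outside all regions.

**Lemma 2 (Refinement).** *Let $1\le r\le3L-2$. A class with diameter at most $D$ and an $(r+3,h,b)$-frame can be partitioned into $\exp(O(NL^3))$ classes, each having an $(r,\ h/2+2,\ b+2\eta D)$-frame.*

### B.2 Proof of Theorem 2

Take a class of diameter at most $D$. The single region containing all agents is a $(3L+1,M,0)$-frame. Applying Lemma 2 successively $L$ times gives $\exp(O(NL^4))$ classes, each with a $(1,5,D/4)$-frame.

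In such a class, a strand meets at most one region. By (S1), the symmetric difference of two members meets at most $N$ regions. The diameter is therefore at most $5N+D/4$.

Start from $D=M$ and repeat this whole procedure $L$ times. We obtain $\exp(O(NL^5))$ classes of diameter at most $M4^{-L}+20N/3\le7N$. A member of such a class is determined by its at most $7N$ edges outside one fixed member. So each class has at most $(M^2+1)^{7N}$ members.

Thus $\ln|S|=O(NL^5)=O(\tau L^9)$. Restoring the factor $(K+1)^{2\tau}$ completes the proof. ∎

### B.3 Lemmas Required for the Refinement

**Lemma 3.** *A digraph on $x\le M$ vertices with no directed cycle of length at most $32L^3$ can be made acyclic by deleting at most $\eta x$ vertices.*

*Proof.* Let $\alpha=1/(16L^2)$. We show by induction that $\alpha x\log_{3/2}x\le\eta x$ deletions suffice. The cases $x\le1$ are trivial.

For $x\ge2$, fix a vertex. Its out-ball and in-ball of radius $16L^3$ share no other vertex. So one of them, say the out-ball, has at most $\lfloor(x+1)/2\rfloor\le2x/3$ vertices. Let $B_i$ be the out-ball of radius $i$. Since $(1+\alpha)^{16L^3}\ge2^L>M$, some $i<16L^3$ satisfies $|B_{i+1}|\le(1+\alpha)|B_i|$.

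Delete $B_{i+1}\setminus B_i$. Every remaining cycle lies inside $B_i$ or outside $B_{i+1}$. Recurse on both parts. With $y=|B_i|$, the number of deletions is at most
$$\alpha y+\alpha y\log_{3/2}(2x/3)+\alpha(x-y)\log_{3/2}x=\alpha x\log_{3/2}x.\qquad∎$$

**Lemma 4.** *Let $A,Q\ge1$ be integers. Consider functions $f_i:Z_i\to[0,Q]$, where each $Z_i\subseteq V$ has a linear order $<_i$. Suppose that for all $i,j$, every $<_j$-increasing sequence in $Z_i\cap Z_j$ has at most $A$ consecutive pairs on which $f_i$ differs by more than $1$. Then there is a set $\Phi$ of functions on $V$, with*
$$\ln|\Phi|=O\big(A\ln|V|\ln(|V|Q)\big),$$
*such that each $f_i$ is within $2$ of some $\varphi\in\Phi$ everywhere on $Z_i$.*

*Proof.* For each set contained in some $Z_j$, fix one such $j$ and order the set by $<_j$. Let $q=4A+3$.

A tuple of $q$ points $z_1,\dots,z_q$ with labels in $\{0,\dots,Q\}$ defines a *predictor* on $V$. At a point of the tuple, it returns the label of that point's first occurrence. At any other $z$, it returns the label of the predecessor of $z$ in the ordered set $\{z_1,\dots,z_q,z\}$. If this is undefined, it returns $0$.

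Fix $i$ with $Z_i\neq\emptyset$, and label points by $\lfloor f_i\rfloor$. Call a prediction *wrong* if it misses $f_i$ by more than $2$. Take any $q+1$ points of $Z_i$ and predict each from the other $q$. A repeated point is predicted correctly. Any other point is predicted wrongly only if it comes first or follows a jump larger than $1$. So at most $A+1=(q+1)/4$ predictions are wrong.

By exchangeability, for every distribution on $Z_i$, some tuple has error probability at most $1/4$. By the minimax theorem, some distribution on tuples has error probability at most $1/4$ at every point of $Z_i$.

Draw $s$ tuples independently from this distribution, where $s$ is the least odd integer above $8\ln|V|$. At a given point, the median prediction is wrong with probability at most $e^{-s/8}<1/|V|$. Hence some draw is correct on all of $Z_i$. Let $\Phi$ consist of all medians of $s$ predictors. It has at most $(|V|(Q+1))^{qs}$ elements. ∎

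### B.4 Proof of Lemma 2

Let $\mathcal C$ be the class and $R_j$ its regions. Fix $G_0\in\mathcal C$, and let $Y_G$ be the vertex set of $G\triangle G_0$. Let $R_j^{\,s}$ be the set of vertices within link distance $s$ of $R_j$ in $\mathcal C$. Distinct regions are more than $2r+6$ apart, so
$$\text{the sets }R_j^{\,r+2}\text{ are disjoint, and no strand of a pair in }\mathcal C\text{ meets two of them.}\tag{3}$$

**Step 1: Build potentials.** Fix $G\in\mathcal C$ and $j$. On the at most $h$ agents of $Y_G\cap R_j$, draw an arc $m\to m'$ whenever $m\neq m'$ and $d_G(m,m')\le8\omega$. Since $32L^3\cdot8\omega<\Gamma$, inequality (2) excludes cycles of length at most $32L^3$.

By Lemma 3, we can discard at most an $\eta$ fraction of these agents and order the rest so that $d_G(m,m')>8\omega$ whenever $m$ precedes $m'$. Split them into consecutive groups $W_1,\dots,W_8$, each of size at most $h/8+1$. Define
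$$g_{G,j}(x)=\min\Big\{8\omega,\ \min_{a\le8,\ m\in W_a}\big(a\omega+d_G(m,x)\big)\Big\}.$$
This is a $G$-potential, and it equals $a\omega$ on $W_a$.

Let $Z_G=Y_G\cap\bigcup_jR_j^{\,r+1}$. Define $f_G$ on $Z_G$ by $f_G=g_{G,j}$ on $Y_G\cap R_j^{\,r+1}$.

**Step 2: Compress the potentials.** For an edge $e=xy$ with both ends in one set $R_j^{\,r+2}$, put $w_G(e)=|g_{G,j}(x)-g_{G,j}(y)|$. Put $w_G(e)=0$ for all other edges. By (3) and (S3), each strand of $(G,G')$ with $G'\in\mathcal C$ has $w_G$-weight at most $9\omega$. Edges of $G$ have weight zero, and each edge deleted in (S1) has weight at most $8\omega$. Hence
$$w_G(G')\le17\omega N\qquad\text{for all }G,G'\in\mathcal C.\tag{4}$$

For $G_1\in\mathcal C$, order $Z_{G_1}$ by listing the strands in the splitting of $G_1\triangle G_0$ one after another, each in path order. Consider an increasing sequence in $Z_G\cap Z_{G_1}$. It changes strand fewer than $N$ times.

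Suppose consecutive terms $z,z'$ lie on one strand and $z\in R_j^{\,r+1}$. Then the whole strand lies in $R_j^{\,r+2}$. So $|f_G(z)-f_G(z')|$ is at most the $w_G$-weight of the subpath between them. These subpaths are edge-disjoint and lie in $G_1\cup G_0$. By (4), at most $34\omega N$ of them have weight above $1$.

Lemma 4 therefore applies with $A=35\omega N$ and $Q=8\omega$. Each $G$ receives a function $\varphi_G$ on $V$, from a list of size $\exp(O(NL^3))$, such that
$$|\varphi_G-f_G|\le2\quad\text{on }Z_G.\tag{5}$$

**Step 3: Define the subclasses.** Cut the strands in the splitting of $G\triangle G_0$ greedily into pieces of $w_G$-weight at most $1$. Counting those from (S1), at most $10\omega N$ edges are deleted. The *pins* of $G$ are its edges at the endpoints of deleted edges. There are at most $(M^2+1)^{20\omega N}$ possible pin sets.

Put two matchings in the same subclass if they have the same function $\varphi$ and the same pins. This gives $\exp(O(NL^3))$ subclasses.

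If $G$ and $G'$ share their pins, no deleted edge of $G\triangle G_0$ belongs to $G\triangle G'$. Consequently,
$$\text{every path contained in both }G\triangle G'\text{ and }G\triangle G_0\text{ has }w_G\text{-weight at most }1.\tag{6}$$

**Step 4: The function $\varphi$ is nearly constant on strands.** Let $G,G'$ belong to one subclass. Let $P$ be a strand of $(G,G')$ with ends $x\in R_j^{\,r}$ and $y$. We claim that
$$|\varphi(x)-\varphi(y)|\le15.\tag{7}$$

All vertices of $P$ lie in $R_j^{\,r+1}$ and in $Y_G\cup Y_{G'}$. Call a vertex *shared* if it lies in $Y_G\cap Y_{G'}$.

At a vertex of $P$ outside $Y_{G'}$, the matchings $G'$ and $G_0$ agree. Both edges of $G\triangle G'$ at that vertex thus belong to $G\triangle G_0$. So if $x\notin Y_{G'}$, the part of $P$ from $x$ to the first shared vertex lies in $G\triangle G_0$. If there is no shared vertex, all of $P$ does. By (5) and (6), $\varphi$ differs by at most $5$ between the ends of this part. The same holds with $G$ and $G'$ exchanged, and starting from $y$.

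It remains to compare the first and last shared vertices. By (S2), name them $x',y'$ so that $d_G(x',y')\le1$ and $d_{G'}(y',x')\le1$. Applying (5) to $G$ gives $\varphi(y')-\varphi(x')\le5$. Applying it to $G'$ gives $\varphi(x')-\varphi(y')\le5$. Adding the three parts proves (7).

**Step 5: Build the new frame.** For a subclass with function $\varphi$, take the regions
$$R_{j,a}=\{m\in R_j:\ |\varphi(m)-a\omega|\le2\},\qquad a=1,\dots,8.$$
Regions with different $j$ remain far apart. Suppose a chain of at most $2r$ links of the subclass joins $R_{j,a}$ to $R_{j,a'}$, with $a\ne a'$. All its vertices lie in $R_j^{\,r}$, so (7) gives $\omega-4\le30r$. This contradicts $r\le3L-2$.

For $G$ in the subclass, (5) places its group $W_a$ from region $R_j$ inside $R_{j,a}$. Any other agent of $Y_G\cap R_{j,a}$ was discarded in Step 1. Hence
$$|Y_G\cap R_{j,a}|\le h/8+1+\eta h\le h/4+1.$$
An agent of $Y_G$ that lies in an old region but in no new region was also discarded. There are at most $\eta D$ such agents.

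Two members $G,G'$ differ only within $Y_G\cup Y_{G'}$. Doubling these two bounds gives an $(r,\ h/2+2,\ b+2\eta D)$-frame. ∎

## Appendix C: Optimality of the Results

### C.1 A Lower Bound with a Known Gap

**Theorem 6.** *Let $\Delta\le1/8$ and $\delta\le1/4$. Suppose a policy commits to $G^*$ with probability at least $1-\delta$ on every instance with gap at least $\Delta$. Then on some such instance it needs, in expectation, $\Omega(MK\ln(1/\delta)/\Delta^2)$ observations and $\Omega(K\ln(1/\delta)/\Delta^2)$ rounds.*

The bound on rounds also applies to settling. A policy guaranteed to settle by a fixed round can commit in the next round.

*Proof.* Let $\mu_{m,m}=1/2+\Delta$, and let all other means be $1/2$. Partition the off-diagonal edges into singletons $\{(m,k)\}$ with $k>M$ and pairs $\{(m,m'),(m',m)\}$. There are at least $M(K-1)/2$ groups.

Raise the means in one group to $1/2+2\Delta$. The agents then have distinct favorite arms, each with margin at least $\Delta$. So the new instance has gap at least $\Delta$ and a different optimum.

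We use the change-of-measure inequality of Kaufmann, Cappé and Garivier (2016, Lemma 1). If an event determined at the stopping time has probability at least $1-\delta$ under $\mu$ and at most $\delta$ under $\mu'$, then
$$\sum_e\mathbb E_\mu[N_e]\,\mathrm{kl}(\mu_e,\mu'_e)\ge\ln\frac1{2.4\delta},$$
where $N_e$ counts observations of $e$. Here $\mathrm{kl}(1/2,1/2+2\Delta)\le16\Delta^2$. Summing over the groups bounds the observations. Each round provides at most $2M$ of them. ∎

### C.2 A Lower Bound on Committing without the Gap

**Theorem 7.** *Let $M$ be sufficiently large, $J=\lfloor M/2\rfloor$, $q=2\lceil\log_2M\rceil$ and $\Delta\le1/(32q^2)$. Suppose a policy commits wrongly with probability at most $1/5$ on every instance with a unique optimum. Then on some instance with gap at least $\Delta$, with probability at least $1/2$ it has not committed by round*
$$t=\left\lfloor\frac{J^2}{64q^4\Delta^2}\right\rfloor=\Omega\!\left(\frac{M^2}{\Delta^2\log^4M}\right).$$
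*This holds even if the policy observes every edge in every round.*

*Proof.* We use the ring instance with independent random $\theta_i$. Let $\gamma=4q\Delta/J$. Define two laws for $\theta_i=\gamma(\epsilon_1+\dots+\epsilon_q)$ by conditioning uniform signs on their product $\chi$ being $+1$ or $-1$.

The expectations of a function $f$ under the two laws differ by $2\,\mathbb E[\chi f]$, where this expectation uses unconditioned signs. So their moments of order below $q$ agree. Their means of $\max(\theta_i,0)$ differ by
$$\gamma\,2^{-q}\Big|\sum_j(-1)^j\binom qj|q-2j|\Big|=\gamma\,2^{2-q}\binom{q-2}{q/2-1}\ge\frac\gamma q.$$
The equality holds because the second difference of $|q-2j|$ is $4$ at $j=q/2$ and zero elsewhere.

The two means of $F=\sum_i\max(\theta_i,0)$ thus differ by at least $4\Delta$. Call the product law with the smaller mean $\nu_0$ and the other $\nu_1$, and let $b$ be the midpoint of the means. The conditions of the ring instance hold, since $Jq\gamma\le1/8$.

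Under either law, $\operatorname{Var}F\le Jq^2\gamma^2=o(\Delta^2)$ as $M\to\infty$. By (1), under $\nu_0$ the matching $I$ is optimal with gap at least $\Delta$, with probability $1-o(1)$. Under $\nu_1$ it is not optimal, with probability $1-o(1)$.

Encode $t$ samples of $(s_i,a_i)$ as signs $y_1,\dots,y_t$. Their likelihood ratio against fair signs is $\prod_u(1+2\theta_iy_u)$. By Parseval's identity and $4tq^2\gamma^2\le1$, the squared $L^2$ distance between the two mixed likelihood ratios is at most
$$\sum_{j\ge q}\binom tj4^j\cdot4(q\gamma)^{2j}\le\frac8{q!}.$$
The two laws of all observations through round $t$ are therefore within total variation distance $J\sqrt{2/q!}=o(1)$.

Let $E$ be the event of committing to $I$ by round $t$. Whenever $I$ is not optimal, $\Pr(E)\le1/5$. This includes instances with tied optima, because $\Pr(E)$ is continuous in $\mu$ and instances with a unique optimum are dense.

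Hence $\Pr(E)\le1/5+o(1)$ under $\nu_1$, and so also under $\nu_0$. Some instance with optimum $I$ and gap at least $\Delta$ therefore has $\Pr(E)\le1/5+o(1)$. On that instance, the probability of any commitment by round $t$ is at most $2/5+o(1)<1/2$. ∎

## References

- Alon, N.; Hanneke, S.; Holzman, R.; and Moran, S. 2021. A theory of PAC learnability of partial concept classes. *FOCS*.
- Balagopalan, K.; Li, Y.; Zhao, Y.; Nguyen, T.; Daitche, A.; Nassif, H.; and Jun, K.-S. 2026. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
- Bistritz, I.; and Leshem, A. 2018. Distributed multi-player bandits: a Game of Thrones approach. *NeurIPS*.
- Boursier, E.; and Perchet, V. 2019. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*.
- Cai, T. T.; and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.
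- Chen, L.; Gupta, A.; Li, J.; Qiao, M.; and Wang, R. 2017. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*.
- Chen, S.; Lin, T.; King, I.; Lyu, M. R.; and Chen, W. 2014. Combinatorial pure exploration of multi-armed bandits. *NeurIPS*.
- Haussler, D.; Littlestone, N.; and Warmuth, M. K. 1994. Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115.
- Katz-Samuels, J.; Jain, L.; Karnin, Z.; and Jamieson, K. 2020. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*.
- Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
- Mirfakhar, A.; Wang, X.; Zuo, J.; Zick, Y.; and Hajiesmaili, M. 2025. Heterogeneous multi-agent bandits with parsimonious hints. *AAAI*. arXiv:2502.16128.
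- Moran, S.; and Yehudayoff, A. 2016. Sample compression schemes for VC classes. *Journal of the ACM* 63.
- Mulmuley, K.; Vazirani, U. V.; and Vazirani, V. V. 1987. Matching is as easy as matrix inversion. *Combinatorica* 7.
- Seymour, P. D. 1995. Packing directed circuits fractionally. *Combinatorica* 15.
- Shi, C.; Xiong, W.; Shen, C.; and Yang, J. 2021. Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization. *NeurIPS*.
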